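# Learning Equilibria from Noisy Observations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions of optimizing agents and steady states of feedback networks are equilibria, and they are usually measured with error. We study how to predict the solution of an unknown, linearly parametrized variational inequality from one noisy observation per context. Neither the noise law nor the context distribution is known. Earlier general methods are inconsistent, take exponential time, or rely on nonparametric smoothing.

We give a polynomial-time learner with mean squared error $\widetilde O(\kappa d/T+(\Lambda/\mu)\sqrt{d/T})$. Here $T$ is the sample size, $d$ the number of parameters, $\kappa$ the condition number, $\mu$ the monotonicity constant, and $\Lambda$ the force exerted by active constraints. The rate is $1/T$ when no constraint is active, and a variant attains $1/T$ whenever the observations are feasible. For cyclic linear systems on $n$ variables under arbitrary interventions, we obtain $\widetilde O(\kappa n^2/T)$. Under a standard cryptographic assumption, efficient learners must pay the factor $\kappa$, although inefficient learners need not. With active constraints, the exponent $1/2$ is optimal for statistical query algorithms.

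## 1 Introduction

Many prediction problems have an implicit answer. A context $x$ determines an optimization problem, a game, or a system of equations, and the outcome $z^*(x)$ is its solution. For example:

- In inverse optimization, an agent minimizes an unknown cost over a known feasible set.
- In network games and ReLU equilibrium networks, the outcome solves a linear complementarity problem (LCP).
- In perturbation experiments, some variables of a feedback system are clamped and the others settle to a steady state.

The equilibrium conditions are often linear in the unknown parameters. If $z^*(x)$ is observed exactly, one substitutes it into these conditions and solves a convex fitting problem.

Measurement noise breaks this approach, because the noise enters the regressors. Even for the scalar equation $\theta z=x$, regressing $x$ on a noisy copy of $z$ converges to the wrong coefficient. Averaging repeated measurements does not help when every context appears only once.

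Aswani, Shen and Siddiq [1] made this difficulty precise. They showed that the standard convex estimators are inconsistent, and that the consistent least-squares estimator is NP-hard to compute. Their two consistent algorithms either enumerate the parameter space or denoise by kernel regression over the context space. The first scales exponentially with the number of parameters, and the second suffers from the dimension of the context. This leaves a basic question:

> Can equilibria be learned from noisy observations with both polynomial time and polynomially many samples?

We show that they can, when the noise has mean zero and the equilibrium is well conditioned. The learner evaluates the features at its own prediction, so the observation enters only linearly. It then chooses predictions whose errors are uncorrelated with those features. The true equilibrium operator is a linear combination of the features, and it correlates positively with every nonzero error. Hence the errors must be small.

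We make three contributions. First, we give a proper learner with rate $T^{-1/2}$. Second, we give improper learners with rate $1/T$ for interior equilibria, for feasible observations, and for arbitrary well-conditioned linear systems. Third, we prove two computational lower bounds, one for each term of our general upper bound. To our knowledge, these are the first guarantees for the general problem that are polynomial in both time and sample size.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2 Literature Review

**Table 1.** Mean squared prediction error under unknown noise. Scale parameters and logarithms are suppressed.

| Setting or method | Polynomial time | Error | Origin |
|---|---|---|---|
| Convex residual fitting | yes | need not vanish | [2, 3]; see [1] |
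| Enumeration | no | vanishes | [1] |
| Kernel denoising | yes | vanishes, nonparametric | [1] |
| Generalized linear models | yes | $T^{-1/2}$ | [8] |
| General, proper | yes | $T^{-1/2}$ | Theorem 4.2 |
| General | yes | $\kappa d/T+(\Lambda/\mu)\sqrt{d/T}$ | Theorem 4.3 |
| Feasible observations | yes | $(\kappa+\Lambda/\mu)d/T$ | Theorem 4.4 |
| Cyclic linear systems | yes | $\kappa n^2/T$ | Theorem 4.5 |

**Inverse Optimization and Inverse Equilibrium:** Keshavarz, Wang and Boyd [2] and Bertsimas, Gupta and Paschalidis [3] minimize residuals of the optimality conditions. Mohajerin Esfahani et al. [4] give tractable out-of-sample guarantees for a suboptimality loss, which is different from the distance to the noiseless decision. Dong, Chen and Zeng [5] obtain $\sqrt T$ regret for the squared distance. Their analysis needs that loss to be convex in the parameter, and each update solves a bilevel problem. The hardness result of [1] concerns exact fitting of worst-case data, so it does not conflict with our results.

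**Cyclic Linear Models:** Hyttinen, Eberhardt and Hoyer [6] identify cyclic linear causal models from interventions, and Hütter and Rigollet [7] give estimation rates. Their recovery guarantees use repeated samples from experiments that separate all pairs of variables. We consider prediction, and need neither repetition nor a design condition.

**Perceptron-Type Methods:** GLM-tron [8] and the method of Juditsky and Nemirovski [9] learn an unknown linear map followed by a known monotone link. In our model, the way the operator depends on the outcome is also unknown, and it varies with the context. Using model outputs in place of noisy regressors is classical in output-error system identification [10]. Our first update also resembles Jacobian-free backpropagation [11], which was analyzed as a descent direction.

**Calibration:** Our prediction step is a form of defensive forecasting [12]. Its subroutine solves an expected variational inequality [13]. Farina and Perdomo [14] use such solvers for efficient multicalibration, and Gollakota et al. [15] use calibration to learn scalar single-index models. Our quadratic potentials come from the second-order perceptron [16] and the Vovk–Azoury–Warmuth forecaster [17, 18]. We apply these tools with the equilibrium operator as the test function. The fast rates come from bounding the size of this operator by the equilibrium gap itself.

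## 3 Preliminaries

### 3.1 Parametrized Equilibria

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_C$ for projection onto $C$. Each context $x$ specifies two known objects:

- a compact convex set $C(x)\subset\mathbb R^n$ of diameter at most $D$;
- a feature map $\Phi(x,\cdot):C(x)\to\mathbb R^{n\times d}$ with Frobenius norm at most $G$.

Let $F_\theta(x,z)=\Phi(x,z)\theta$. The true operator is $F^*=F_{\theta^*}$, where $\theta^*$ is unknown and $\|\theta^*\|\le R$. A known additive term can be included as one more feature.

**Definition 3.1 (Equilibrium).** The equilibrium $z^*(x)\in C(x)$ satisfies
$$\langle F^*(x,z^*(x)),\,z-z^*(x)\rangle\ge0\qquad\text{for all }z\in C(x).\tag{3.1}$$
The *gap* of a point $z$ and the *constraint force* are
$$\gamma(x,z)=\langle F^*(x,z),\,z-z^*(x)\rangle,\qquad \Lambda=\sup_x\|F^*(x,z^*(x))\|.$$

If all equilibria are interior, then $\Lambda=0$. The same holds for the relative interior after the columns of $\Phi$ are projected onto the span of $C(x)-C(x)$.

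### 3.2 The Learning Protocol

In round $t$, the learner sees a context $x_t$, which may depend arbitrarily on earlier rounds. It predicts $\hat z_t$ and then observes $y_t=z^*(x_t)+\xi_t$. Its cumulative error is
$$\mathrm{Err}_T=\sum_{t=1}^T\mathbb E\|\hat z_t-z^*(x_t)\|^2.$$

For i.i.d. data, the *risk* of a predictor $h$ is $\mathbb E\|h(x)-z^*(x)\|^2$. All our learners predict $\hat z_t=h_t(x_t)$, where $h_t$ is determined by earlier rounds. For $\tau$ uniform on $[T]$, the predictor $h_\tau$ therefore has expected risk $\mathrm{Err}_T/T$.

Running time counts arithmetic operations, feature evaluations and projections.

## 4 Algorithms and Sample Complexity Upper Bounds

Let $\mathcal F_t$ contain everything that precedes $y_t$, including the learner's random choices in round $t$.

**Assumption 1.** $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]\preceq\sigma^2I$.

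The noise may be heavy-tailed, correlated across coordinates, and dependent on the context. We write $\rho^2=D^2+\sigma^2$.

**Assumption 2.** There are constants $\ell\ge\mu>0$ such that, for all $x$ and all $z\in C(x)$,
$$\gamma(x,z)\ge\mu\|z-z^*(x)\|^2,\qquad \|F^*(x,z)-F^*(x,z^*(x))\|^2\le\ell\,\gamma(x,z).\tag{4.1}$$
The condition number is $\kappa=\ell/\mu$.

By (3.1), every $\mu$-strongly monotone, $L$-Lipschitz operator satisfies Assumption 2 with $\ell=L^2/\mu$. The following cases are covered.

- **Inverse optimization.** Let $z^*(x)$ minimize $\sum_j\theta_j^*\phi_j(x,z)$ over $C(x)$, where the sum is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$. The columns of $\Phi$ are $\nabla_z\phi_j$. Cocoercivity of gradients gives $\ell=L$.
- **Linear complementarity under interventions.** Let $z\ge0$, $Mz+Uw\ge0$ and $z^\top(Mz+Uw)=0$, with $M$ and $U$ unknown. A context gives $w$. It may also clamp any set of coordinates and delete their conditions. Suppose solutions have norm at most $D/2$, and $\Delta M+M^\top\Delta\succeq2\mu I$ for an unknown positive diagonal $\Delta$. Take $F^*=\Delta(Mz+Uw)$, and let $C(x)$ impose the signs, the clamps and the norm bound.
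- **ReLU networks with noisy activations.** The equation $z=(Wz+U'w)_+$ is such an LCP, with $M=I-W$; see [19]. For $H$ feedforward layers of spectral norm at most one, we have $\langle z,Wz\rangle\le\cos(\pi/(H+1))\|z\|^2$. Thus one can take $\mu=2/(H+1)^2$, and our bounds are polynomial in the depth.

All our algorithms use the following known fact [13].

**Proposition 4.1.** Let $C$ be compact and convex with diameter at most $D$. Let $V:C\to\mathbb R^n$ be any map with $\|V\|\le b$. Put $K=\lceil D^2b^2/\epsilon^2\rceil$, $u_1=\Pi_C(0)$, and $u_{k+1}=\Pi_C(u_k-\epsilon V(u_k)/b^2)$. Then
$$\frac1K\sum_{k=1}^K\langle V(u_k),u_k-u\rangle\le\epsilon\qquad\text{for every }u\in C.\tag{4.2}$$

We denote the list $(u_1,\dots,u_K)$ by $\mathrm{Balance}(V,C,b,\epsilon)$. The map $V$ need not be monotone or continuous.

### 4.1 A Proper Learner

In this subsection only, $\theta^*$ lies in a known compact convex set $\Theta$ contained in the ball of radius $R$. For every $\theta\in\Theta$, the operator $F_\theta(x,\cdot)$ is continuous and $\mu$-strongly monotone. We write $z_\theta(x)$ for its unique equilibrium.

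> **Algorithm 1 (Proper learner).** Choose $\theta_1\in\Theta$ and set $\eta=2R/(G\rho\sqrt T)$. In round $t$:
> 1. Use the hypothesis $h_t=z_{\theta_t}$.
> 2. Draw $z_t$ uniformly from $\mathrm{Balance}(F_{\theta_t}(x_t,\cdot),C(x_t),GR,GRD/\sqrt T)$.
> 3. Observe $y_t$ and set $\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta\,\Phi(x_t,z_t)^\top(z_t-y_t)\big)$.

**Theorem 4.2.** Under Assumption 1, Algorithm 1 uses $O(T^2)$ feature evaluations and projections, and
$$\mathrm{Err}_T\le\frac{8GR\rho}{\mu}\sqrt T.$$
If the data are i.i.d. and $\theta^*$ is the only parameter in $\Theta$ with zero risk, then $\theta_\tau\to\theta^*$ in probability as $T\to\infty$.

The proof is in Appendix B. This theorem already answers the question in the introduction: $O((GR\rho/\mu\varepsilon)^2)$ samples and polynomial time give a parameter with expected risk at most $\varepsilon$.

### 4.2 A Second-Order Learner

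The next learner does not need a set $\Theta$ of monotone operators. Only the true operator has to satisfy Assumption 2. Define
$$\lambda=(\mu D/R)^2,\qquad d_T=1+d\log(1+TG^2/\lambda).$$

> **Algorithm 2 (Second-order learner).** Set $s_0=0$ and $\Sigma_0=\lambda I$. In round $t$:
> 1. Writing $\Phi(z)=\Phi(x_t,z)$, define
> $$V_t(z)=\Phi(z)\big(\Sigma_{t-1}+\Phi(z)^\top\Phi(z)\big)^{-1}s_{t-1},\qquad b_t^2=D^2+s_{t-1}^\top\Sigma_{t-1}^{-1}s_{t-1}.$$
> 2. Compute $\mathrm{Balance}(V_t,C(x_t),b_t,D^2/(2T))$. Predict its average $\hat z_t$, and draw $z_t$ uniformly from it.
> 3. Observe $y_t$. With $\Phi_t=\Phi(z_t)$, set $s_t=s_{t-1}+\Phi_t^\top(z_t-y_t)$ and $\Sigma_t=\Sigma_{t-1}+\Phi_t^\top\Phi_t$.

**Theorem 4.3.** Under Assumptions 1 and 2, Algorithm 2 satisfies
$$\mathrm{Err}_T\le3\kappa\rho^2d_T+\frac{\Lambda\rho}{\mu}\sqrt{2d_TT}.$$
Its expected running time is polynomial in $n$, $d$, $d_T$, $T$ and $\sigma/D$.

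For interior equilibria, the sample complexity is therefore $\widetilde O(\kappa\rho^2d/\varepsilon)$. The algorithm does not use $\sigma$, $\ell$ or $\Lambda$. Remark C.2 extends the bound to misspecified models.

The $\sqrt T$ term arises only when the noise can cross an active constraint. Suppose the observations are feasible, as with bounded nonnegative counts in an LCP. We then use the following deterministic variant.

> **Algorithm 2′ (Feasible observations).** Set $s_0=0$ and $\Sigma_0=\lambda I$. In round $t$:
> 1. Put $\vartheta_t=\Sigma_{t-1}^{-1}s_{t-1}$.
> 2. Compute $(u_1,\dots,u_K)=\mathrm{Balance}(F_{\vartheta_t}(x_t,\cdot),C(x_t),D+G\|\vartheta_t\|,D^2/(2T))$, and predict its average.
> 3. Observe $y_t$. With $g_t=\frac1K\sum_k\Phi(x_t,u_k)^\top(u_k-y_t)$, set $s_t=s_{t-1}+g_t$ and $\Sigma_t=\Sigma_{t-1}+g_tg_t^\top/D^2$.

**Theorem 4.4.** Suppose Assumptions 1 and 2 hold and $y_t\in C(x_t)$ almost surely. Then Algorithm 2′ satisfies
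$$\mathrm{Err}_T\le\Big(3\kappa+\frac{2\Lambda}{\mu D}\Big)D^2d_T.$$
Its running time is polynomial in $n$, $d$, $T$ and $GR/(\mu D)$.

Both theorems are proved in Appendix C.

**Sketched Proof of Theorems 4.3 and 4.4.** The balancing step keeps the expectation of $s_T^\top\Sigma_T^{-1}s_T$ logarithmic in $T$. The expectation of $\langle\theta^*,s_T\rangle$ is the cumulative gap. By (4.1), the expectation of $\theta^{*\top}\Sigma_T\theta^*$ is at most a multiple of that same gap, plus contributions from the regularizer and the constraints. Cauchy–Schwarz then gives a quadratic inequality for the gap.

### 4.3 Cyclic Linear Systems

Linear systems need no monotonicity. Suppose there are $N$ unknown equations $\langle a_i,z\rangle=\beta_i$, normalized so that $\|a_i\|=1$. A context reveals the set $I(x)\subseteq[N]$ of equations in force. It also reveals a compact convex set $C(x)$ inside the origin-centered ball of radius $D/2$. The point $z^*(x)\in C(x)$ satisfies the equations in force. In place of Assumption 2, we require
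$$\|z-z^*(x)\|^2\le\kappa\sum_{i\in I(x)}(\langle a_i,z\rangle-\beta_i)^2\qquad\text{for all }z\in C(x).\tag{4.3}$$

A structural equation model $z=Bz+c+\zeta$ under hard interventions has this form, with $N=n$ and with $z^*(x)$ the interventional mean. The set $I(x)$ lists the unclamped variables, and $C(x)$ imposes the clamps. Let $\bar M$ be $I-B$ with normalized rows. Then (4.3) holds with $\kappa=\max_x\|(\bar M_{I(x),I(x)})^{-1}\|^2$. Confounded disturbances and measurement errors of mean zero are both absorbed into $\xi_t$.

Applying Theorem 4.3 to the normal equations would use order $n^3$ parameters. We save a factor $n$ by mixing over each equation separately. Write $\tilde z=(z,D/2)$. For $g$ uniform on the unit sphere of $\mathbb R^{n+1}$ and a symmetric matrix $Q$, let
$$\Xi(Q)=\mathbb E_g\big[gg^\top e^{g^\top Qg}\big].$$

> **Algorithm 3 (Linear systems).** Set $\eta=1/(\sigma^2+2D^2)$ and $Q_i=0$ for all $i\in[N]$. In round $t$:
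> 1. Let $W=\sum_{i=1}^N\operatorname{tr}\Xi(Q_i)$. Let $V_t(z)$ be the first $n$ coordinates of $W^{-1}\sum_{i\in I(x_t)}\Xi(Q_i)\tilde z$. Compute a map $V_t'$ within $D/T$ of $V_t$ on $C(x_t)$.
> 2. Compute $\mathrm{Balance}(V_t',C(x_t),2D,D^2/T)$. Predict its average, and draw $z_t$ uniformly from it.
> 3. Observe $y_t$. For each $i\in I(x_t)$, add $\frac\eta2(\tilde z_t\tilde z_t^\top-\tilde z_t\tilde y_t^\top-\tilde y_t\tilde z_t^\top)$ to $Q_i$.

**Theorem 4.5.** Suppose (4.3) holds and $\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal F_t]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then Algorithm 3 runs in expected time polynomial in $n$, $N$ and $T$, and
$$\mathrm{Err}_T\le4\kappa N(\sigma^2+2D^2)\big[2+\log N+(n+1)\log(12nT)\big].$$

The proof is in Appendix D. Up to logarithms, the bound is linear in the number $Nn$ of unknown coefficients.

## 5 Computational Lower Bounds

### 5.1 The Condition Number

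**Assumption 3 (Weak pseudorandom functions in $\mathrm{NC}^1$).** There is a family $f_k:\{0,1\}^m\to\{\pm1\}$ with efficiently samplable keys such that $(k,u)\mapsto f_k(u)$ is in $\mathrm{NC}^1$ and the following holds. Given polynomially many uniform examples labeled by $f_k$, every polynomial-size circuit predicts the label of a fresh uniform example with probability below $3/4$, for all large $m$.

This assumption follows, for instance, from the decisional Diffie–Hellman assumption [20].

**Theorem 5.1.** Under Assumption 3, there is a polynomially bounded $n=n(m)$ with the following property. Let $J$, $\Gamma$ and $T$ be any polynomially bounded positive integer functions of $m$. There is a family of i.i.d. inverse quadratic optimization instances with
$$d\le n^3J,\qquad\kappa\le4n^2\Gamma,\qquad\Lambda=0,\qquad D=2,$$
with feasible observations and polynomially bounded $G$, $R$ and $1/\mu$. For all large $m$, every polynomial-time learner that receives $T$ samples and outputs an efficiently evaluable predictor has worst-case expected risk at least
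$$\frac1{100n^2}\min\Big\{1,\frac{\Gamma J}T\Big\}\ \ge\ \frac1{400n^7}\min\Big\{1,\frac{\kappa d}T\Big\}.$$
The instances are also linear systems in the sense of Section 4.3, with $N\le2nJ$ and the same bound on $\kappa$.

The dimension $n$ is fixed before $J$, $\Gamma$ and $T$, so it can be an arbitrarily small power of each. In this sense the rate $\kappa d/T$ is optimal for efficient learners in all three parameters together.

The family contains at most $2^{nJ}$ regression functions, and the observations are bounded. By the standard finite-class bound, exhaustive least squares has risk $O(nJ/T)$ for every $\Gamma$. The factor $\kappa$ is therefore a computational cost. Cryptographic trade-offs between time and sample size go back to Decatur, Goldreich and Ron [21].

### 5.2 Active Constraints

We use the oracle $\mathrm{VSTAT}(T)$ of Feldman et al. [22]. Given a query $\psi(x,y)\in[0,1]$ with mean $\pi$, it may return any value within $\max\{1/T,\sqrt{\pi(1-\pi)/T}\}$ of $\pi$. This models the accuracy available from $T$ samples.

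**Definition 5.2 (Hard LCP Family).** Let $x$ be uniform on $\{0,1\}^p$, and let $S\subseteq[p]$ have size $k$. Take $C=[0,1]$ and $F^*(x,z)=z+k-1-\sum_{i\in S}x_i$. The equilibrium is $z_S(x)=\prod_{i\in S}x_i$. The observation $y\in\{\pm1\}$ has conditional mean $z_S(x)$.

These instances have $n=\mu=\kappa=1$, $d=p+2$ and $\Lambda\le k$.

**Theorem 5.3.** Let $1\le r\le k$ and $T\le2^{2k-r-1}$, and draw $S$ uniformly. There is a valid $\mathrm{VSTAT}(T)$ oracle against which any algorithm making $q$ queries achieves risk below $2^{-k-2}$ with probability at most $(q+1)2^k(k^2/p)^r$.

Fix $\alpha\in(0,1)$ and take $r=\lceil\alpha k\rceil$, $p=2^r$ and $T=2^{2k-r-1}$. Then $d=O(T^\alpha)$, and risk below $(32dT)^{-1/2}$ requires $T^{\Omega(\log T)}$ queries. Hence, for any constant $c>0$, no efficient statistical query algorithm has risk $\mathrm{poly}(d)\,T^{-1/2-c}$. A related barrier is known for biased halfspaces with label noise [23]. Both lower bounds are proved in Appendix E.

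## 6 Conclusion and Future Work

Well-conditioned, linearly parametrized equilibria can be learned from noisy observations with polynomial time and polynomially many samples. No repeated contexts or knowledge of the noise law are needed.

The results have limits. The fast-rate learners are improper, and inequality constraints must be known. The first lower bound is conditional and loses a polynomial factor in $n$. The second applies only to statistical query algorithms. Natural next questions are whether a proper learner can match Theorem 4.3, and whether the LCP results extend to all well-conditioned P-matrices.

## References

[1] A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.

[2] A. Keshavarz, Y. Wang, S. Boyd. Imputing a convex objective function. *IEEE ISIC*, 2011.

[3] D. Bertsimas, V. Gupta, I. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.

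[4] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. *Mathematical Programming*, 2018.

[5] C. Dong, Y. Chen, B. Zeng. Generalized inverse optimization through online learning. *NeurIPS*, 2018.

[6] A. Hyttinen, F. Eberhardt, P. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 2012.

[7] J.-C. Hütter, P. Rigollet. Estimation rates for sparse linear cyclic causal models. *UAI*, 2020.

[8] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[9] A. Juditsky, A. Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 2019.

[10] I. D. Landau. Unbiased recursive identification using model reference adaptive techniques. *IEEE Transactions on Automatic Control*, 1976.

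[11] S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.

[12] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[13] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. *ICML*, 2025.

[14] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[15] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.

[16] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

[17] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[18] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

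[19] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

[20] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 2004.

[21] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *COLT*, 1997.

[22] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

[23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. *NeurIPS*, 2023.

[24] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.

## Appendix A: Notation and Basic Properties

Write $z_t^*=z^*(x_t)$. For Algorithms 2 and 2′, write $\Psi_t=s_t^\top\Sigma_t^{-1}s_t$. The point $z_t^*$ is fixed before $z_t$ is drawn from the balanced list. Applying (4.2) with $u=z_t^*$ therefore gives
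$$\mathbb E\big[\langle V(z_t),z_t-z_t^*\rangle\ \big|\ x_t\text{ and earlier rounds}\big]\le\epsilon.\tag{A.1}$$
When $\hat z_t$ is the average of the list, Jensen's inequality gives $\mathbb E\|\hat z_t-z_t^*\|^2\le\mathbb E\|z_t-z_t^*\|^2$.

**Proof of Proposition 4.1.** Let $\eta=\epsilon/b^2$. Projection is nonexpansive, so
$$2\eta\langle V(u_k),u_k-u\rangle\le\|u_k-u\|^2-\|u_{k+1}-u\|^2+\eta^2b^2.$$
Summing over $k$ bounds the left side of (4.2) by $D^2/(2\eta K)+\eta b^2/2\le\epsilon$. ∎

**Lemma A.1.** For Algorithms 2 and 2′,
$$\sum_{t=1}^T\operatorname{tr}\big(\Sigma_t^{-1}(\Sigma_t-\Sigma_{t-1})\big)\le d_T-1.$$

*Proof.* Apply $1-1/v\le\log v$ to the eigenvalues of $\Sigma_{t-1}^{-1/2}\Sigma_t\Sigma_{t-1}^{-1/2}$. This bounds the $t$-th term by $\log\det\Sigma_t-\log\det\Sigma_{t-1}$. The sum telescopes, and $\Sigma_T\preceq(\lambda+TG^2)I$. ∎

## Appendix B: Analysis of the Proper Learner

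**Proof of Theorem 4.2.** Let $\epsilon=GRD/\sqrt T$, so that each balanced list has $T$ points. Put $g_t=\Phi(x_t,z_t)^\top(z_t-y_t)$. Assumption 1 gives $\mathbb E\|g_t\|^2\le G^2\rho^2$. The telescoping argument of Proposition 4.1, applied on $\Theta$, gives
$$\sum_t\mathbb E\langle\theta^*-\theta_t,g_t\rangle\le\frac{2R^2}\eta+\frac{\eta TG^2\rho^2}2=2GR\rho\sqrt T.$$
The noise has conditional mean zero. By strong monotonicity, (3.1) and (A.1),
$$\mathbb E\langle\theta^*,g_t\rangle=\mathbb E\gamma(x_t,z_t)\ge\mu\,\mathbb E\|z_t-z_t^*\|^2,\qquad\mathbb E\langle\theta_t,g_t\rangle\le\epsilon.$$
Hence $\mu\sum_t\mathbb E\|z_t-z_t^*\|^2\le3GR\rho\sqrt T$.

Next apply (4.2) with $u=z_{\theta_t}(x_t)$. Strong monotonicity of $F_{\theta_t}$ and its equilibrium condition give $\mu\,\mathbb E\|z_t-z_{\theta_t}(x_t)\|^2\le\epsilon$. The error bound follows from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.

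For consistency, fix $x$. The equilibrium conditions for $\theta$ and $\theta'$ give
$$\mu\|z_{\theta'}-z_\theta\|^2\le\langle(F_\theta-F_{\theta'})(x,z_{\theta'}),z_{\theta'}-z_\theta\rangle\le G\|\theta-\theta'\|\,\|z_{\theta'}-z_\theta\|.$$
So the risk is continuous on the compact set $\Theta$. It is therefore bounded away from zero outside any neighborhood of $\theta^*$. The expected risk of $\theta_\tau$ tends to zero, and Markov's inequality finishes the proof. ∎

## Appendix C: Analysis of the Second-Order Learners

### C.1 General Observations

**Lemma C.1.** Algorithm 2 satisfies $\mathbb E\Psi_t\le\rho^2d_T$ for every $t\le T$.

*Proof.* Let $\Sigma(z)=\Sigma_{t-1}+\Phi(z)^\top\Phi(z)$. Then $\|\Phi(z)\Sigma(z)^{-1/2}\|\le1$, so $\|V_t(z)\|^2\le\Psi_{t-1}\le b_t^2$. Thus the call to Balance is valid.

Put $P_t=\Phi_t\Sigma_t^{-1}\Phi_t^\top$. Expanding $\Psi_t$ and using $\Sigma_t=\Sigma(z_t)\succeq\Sigma_{t-1}$ gives
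$$\Psi_t\le\Psi_{t-1}+2\langle V_t(z_t),z_t-y_t\rangle+(z_t-y_t)^\top P_t(z_t-y_t).$$
Both $V_t(z_t)$ and $P_t$ are $\mathcal F_t$-measurable. By Assumption 1 and (A.1), the middle term has expectation at most $D^2/T$. The last term has conditional expectation at most $(D^2+\sigma^2)\operatorname{tr}P_t$. Summing and applying Lemma A.1 gives $\mathbb E\Psi_t\le D^2+\rho^2(d_T-1)\le\rho^2d_T$. ∎

**Proof of Theorem 4.3.** Define
$$B=\rho^2d_T,\qquad\mathcal G=\sum_t\mathbb E\gamma(x_t,z_t),\qquad\mathcal W=\sum_t\mathbb E\|F^*(x_t,z_t)\|^2.$$
Then $\mathbb E\langle\theta^*,s_T\rangle=\mathcal G$ and $\mathbb E[\theta^{*\top}\Sigma_T\theta^*]\le\mu^2D^2+\mathcal W$. Apply Cauchy–Schwarz, first in the $\Sigma_T$ inner product and then in expectation. With Lemma C.1, this gives
$$\mathcal G^2\le B(\mu^2D^2+\mathcal W).\tag{C.1}$$
By (4.1), $\mathcal W\le2\ell\mathcal G+2\Lambda^2T$. Since $D^2\le B$,
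$$\mathcal G^2\le2\ell B\mathcal G+\mu^2B^2+2\Lambda^2BT.$$
It follows that $\mathcal G\le2\ell B+\mu B+\Lambda\sqrt{2BT}$. The error bound follows from $\mathrm{Err}_T\le\mathcal G/\mu$ and $\kappa\ge1$.

The list in round $t$ has length $\lceil4T^2(1+\Psi_{t-1}/D^2)\rceil$. Lemma C.1 bounds its expectation by a polynomial in $T$, $d_T$ and $\sigma/D$. ∎

**Remark C.2 (Misspecification).** Suppose Assumption 1 holds for $y_t-\bar y(x_t)$, where $\bar y(x)\in C(x)$ is an arbitrary mean function. Let $\mathcal A=\sum_t\mathbb E\|\bar y(x_t)-z_t^*\|^2$. Lemma C.1 still holds, using $u=\bar y(x_t)$ in (4.2). Moreover, $\mathbb E\langle\theta^*,s_T\rangle\ge\mathcal G-\sqrt{\mathcal A\mathcal W}$. So (C.1) and the resulting error bound hold with $B$ replaced by $2B+2\mathcal A$.

### C.2 Feasible Observations

**Proof of Theorem 4.4.** Let $B=D^2d_T$.

*Step 1: the potential.* Put $a_t=\langle\vartheta_t,g_t\rangle/D^2$ and $q_t=g_t^\top\Sigma_{t-1}^{-1}g_t/D^2$. Since $y_t\in C(x_t)$, inequality (4.2) gives $a_t\le1/(2T)$. By the Sherman–Morrison formula,
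$$\frac{\Psi_t-\Psi_{t-1}}{D^2}=2a_t+q_t-\frac{(a_t+q_t)^2}{1+q_t}=\frac{q_t+2a_t-a_t^2}{1+q_t}\le\frac{q_t}{1+q_t}+\frac1T.$$
The ratio $q_t/(1+q_t)$ is the $t$-th term in Lemma A.1. Hence $\Psi_t\le B$ for all $t\le T$. This also gives $\|\vartheta_t\|^2\le B/\lambda$, which bounds the running time.

*Step 2: the second moment.* Fix a round and omit its context from the notation. By (3.1), the variable $\langle F^*(z^*),y-z^*\rangle$ is nonnegative. It has conditional mean zero, so it vanishes almost surely. For each $u\in C$, it follows that
$$\langle F^*(u),u-y\rangle=\gamma(u)+\langle F^*(u)-F^*(z^*),z^*-y\rangle.$$
The last term has mean zero, and by (4.1) its square is at most $\ell D^2\gamma(u)$. Also $\gamma(u)\le D\Lambda+D\sqrt{\ell\gamma(u)}$, which implies $\gamma(u)\le2D\Lambda+\ell D^2$. Therefore
$$\mathbb E\big[\langle F^*(u),u-y\rangle^2\mid\mathcal F_t\big]\le2D^2(\ell+\Lambda/D)\,\gamma(u).$$

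*Step 3: conclusion.* Let $\mathcal G$ be the sum over rounds of the expected average gap of the list. Then $\mathbb E\langle\theta^*,s_T\rangle=\mathcal G$. Step 2 and Jensen's inequality give
$$\mathbb E[\theta^{*\top}\Sigma_T\theta^*]\le\mu^2D^2+2(\ell+\Lambda/D)\mathcal G.$$
As in (C.1), $\mathcal G^2\le\mu^2B^2+2(\ell+\Lambda/D)B\mathcal G$. Hence $\mathcal G\le(\mu+2\ell+2\Lambda/D)B$. Dividing by $\mu$ proves the theorem. ∎

## Appendix D: Analysis for Linear Systems

**Proof of Theorem 4.5.** Let $Q_{i,t}$ and $W_t$ be the values after round $t$, so that $W_0=N$.

*Step 1: the potential.* Fix a unit vector $g$. Put $v=\langle g,\tilde z_t\rangle$ and $w=\langle g,\tilde z_t-\tilde z_t^*\rangle$. Both have absolute value at most $D$, so $|\eta vw|\le1/2$. For $i\in I(x_t)$, the increment of $g^\top Q_ig$ is
$$\eta vw-\eta v\langle g,(\xi_t,0)\rangle-\eta v^2/2.$$
Given $\mathcal F_t$, the expectation of its exponential is at most
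$$\exp\big(\eta vw+\eta^2\sigma^2v^2/2-\eta v^2/2\big)=\exp\big(\eta vw-\eta^2D^2v^2\big)\le1+\eta vw.$$
The last step uses $w^2\le D^2$ and $e^{a-a^2}\le1+a$ for $|a|\le1/2$. Averaging over $g$ and summing over $i$ gives
$$\mathbb E[W_t\mid\mathcal F_t]\le W_{t-1}\big(1+\eta\langle V_t(z_t),z_t-z_t^*\rangle\big).$$
We have $\|V_t\|\le D$, so $\|V_t'\|\le2D$ and the call to Balance is valid. By (A.1) and the accuracy of $V_t'$, the inner product averages to at most $2D^2/T$ over the draw of $z_t$. Hence $\mathbb EW_T\le N(1+1/T)^T\le eN$.

*Step 2: one equation.* Consider an equation that is in force for some context. Then $|\beta_i|\le D/2$. Let $g_i$ be the unit vector in the direction $(a_i,-2\beta_i/D)$. It satisfies
$$(\langle a_i,z\rangle-\beta_i)^2\le2\langle g_i,\tilde z\rangle^2.\tag{D.1}$$
When $i\in I(x_t)$, the variable $\langle g_i,\tilde y_t\rangle$ has conditional mean zero. Therefore
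$$\mathbb E[g_i^\top Q_{i,T}g_i]=\frac\eta2\sum_t\mathbb E\big[\mathbf 1\{i\in I(x_t)\}\langle g_i,\tilde z_t\rangle^2\big].\tag{D.2}$$

For $r\le1$, the sphere is covered by at most $(3/r)^{n+1}$ caps of Euclidean radius $r$. Each such cap thus has measure at least $(r/3)^{n+1}$. On the cap around $g_i$, the quadratic form is at least $g_i^\top Q_{i,T}g_i-2r\|Q_{i,T}\|$. Hence
$$g_i^\top Q_{i,T}g_i\le\log W_T+(n+1)\log(3/r)+2r\|Q_{i,T}\|.$$
We have $\mathbb E\|Q_{i,T}\|\le T\eta(\tfrac32D^2+D\sigma\sqrt n)\le2nT$. Take $r=1/(4nT)$. By Step 1 and Jensen's inequality, (D.2) is at most $2+\log N+(n+1)\log(12nT)$. Summing over $i$ and using (D.1) and (4.3) proves the error bound.

*Step 3: computing $\Xi$.* Define $c_k$ by the power series $\det(I-aQ)^{-1/2}=\sum_kc_ka^k$. Then $c_0=1$ and $2kc_k=\sum_{j=1}^k\operatorname{tr}(Q^j)c_{k-j}$.

Let $\nu=(n+1)/2$, and let $(\nu)_k$ be the rising factorial. A standard Gaussian $Z\in\mathbb R^{n+1}$ satisfies $\mathbb E(Z^\top QZ)^k=2^kk!\,c_k$ and $\mathbb E\|Z\|^{2k}=2^k(\nu)_k$. Its norm and direction are independent, so $\mathbb E_g(g^\top Qg)^k/k!=c_k/(\nu)_k$. Differentiating in $Q$ gives
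$$\Xi(Q)=\sum_{k\ge0}\frac{\mathbb E_g[gg^\top(g^\top Qg)^k]}{k!}=\sum_{k\ge0}\frac{\sum_{j=0}^kc_{k-j}Q^j}{2(\nu)_{k+1}}.$$
The $k$-th term has trace norm at most $\|Q\|^k/k!$, and $W\ge\exp(-\max_i\|Q_i\|)$. So $O(\max_i\|Q_i\|+\log(2NT))$ terms give the required map $V_t'$. Sub-Gaussian noise makes every fixed moment of $\max_i\|Q_i\|$ polynomial in $n$ and $T$. Each balanced list has $4T^2$ points, so the expected running time is polynomial. ∎

## Appendix E: Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1

*Step 1: the system.* Barrington's theorem [24] states that every $\mathrm{NC}^1$ function has a polynomial-length width-5 permutation branching program. The product of its permutations is the identity or a fixed 5-cycle, according to the function value.

Apply this to $(k,u)\mapsto f_k(u)$. We obtain a length $H=\mathrm{poly}(m)$, public indices $i(1),\dots,i(H)$, and $5\times5$ permutation matrices $P_h=P_h(k,u_{i(h)})$ such that
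$$f_k(u)=w^\top P_H\cdots P_1e_1,\qquad w=e_1-e_2.$$
Set $n=5H+1$ and
$$a^2=\frac1{50nH}\min\{1,\Gamma J/T\}.$$

Draw independent keys $k_1,\dots,k_J$. A context is a uniform pair $(j,u)\in[J]\times\{0,1\}^m$. For $z=(v_1,\dots,v_H,s)$, use key $k_j$ to form the equations
$$v_1=a\Gamma^{-1/2}P_1e_1,\qquad v_h=P_hv_{h-1}\ \ (2\le h\le H),\qquad\Gamma^{-1/2}s=w^\top v_H.$$
Write them as $Mz=b$. Their solution has $\|v_h\|=a\Gamma^{-1/2}$ and $s=af_{k_j}(u)$.

Let the objective be $\frac12\|Mz-b\|^2$, and let $C$ be the unit ball. The solution is interior, so $\Lambda=0$. The coordinates of $y$ are independent, take the values $\pm n^{-1/2}$, and have mean $z^*$. This is possible because $a\le n^{-1/2}$, and it makes $y$ feasible.

*Step 2: the parameters.* We have $M=(I-U)\operatorname{diag}(I,\Gamma^{-1/2})$, where $U$ is a block shift. It satisfies $U^{H+1}=0$ and $\|U^h\|\le\sqrt2$ for $h\ge1$. Thus $\|M\|\le3$ and $\|M^{-1}\|\le3H\sqrt\Gamma$. Assumption 2 holds with $\ell=9$ and $\mu=1/(9H^2\Gamma)$, so $\kappa\le4n^2\Gamma$.

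Group the last equation with block $H$. The gradient is then a sum of $H$ affine maps of $z$, and the $h$-th map depends only on $(j,u_{i(h)})$. Assign a free $n\times(n+1)$ parameter matrix to each triple $(j,h,u_{i(h)})$. This gives features that do not depend on the keys, with $d=2JHn(n+1)\le n^3J$. Both $G$ and $R$ are polynomially bounded.

As a linear system, the instance has $N=10JH+1\le2nJ$ equations. Their rows have norm at most $\sqrt3$. After normalization, (4.3) holds with $\kappa=27H^2\Gamma\le4n^2\Gamma$.

*Step 3: the reduction.* Suppose a polynomial-time learner has expected risk below $a^2/10$, averaged over the keys, for infinitely many $m$. A wrong sign in the last coordinate costs at least $a^2$. So that sign equals $f_{k_j}(u)$ on a fresh context with probability above $9/10$.

Fix the test index $j$. In every training example with index $j$, replace the first $5H$ coordinates of $y$ by independent fair signs times $n^{-1/2}$. A sign with mean $c$ has KL divergence at most $c^2$ from a fair sign. For any keys, the divergence of the original sample from the modified sample is therefore at most
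$$\frac TJ\cdot\frac{nHa^2}\Gamma\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$. Averaged over $j$, the learner thus succeeds on the modified sample with probability above $4/5$.

Now suppose we receive $T$ uniform examples labeled by an unknown $f_k$, together with a challenge $u$. Choose $j$ uniformly, let $k$ play the role of $k_j$, and sample the other keys. We can generate the modified sample, because its examples with index $j$ depend on $k$ only through their labels. Finite-precision sampling adds negligible error. Running the learner and evaluating its predictor at $(j,u)$ contradicts Assumption 3.

The risk is therefore at least $a^2/10$ for all large $m$. Since $H\le n/5$, this is the stated bound. ∎

### E.2 Proof of Theorem 5.3

Let $P_0$ be the law under which $x$ is uniform and $y$ is an independent fair sign. The law $P_S$ has density $1+yz_S(x)$ with respect to $P_0$. Put $\omega=(k^2/p)^r$. For fixed $S$ and uniform $S'$, a union bound gives $\Pr(|S\cap S'|\ge r)\le\omega$. Also, for any two sets,
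$$\mathbb E_0[z_Sz_{S'}]=2^{|S\cap S'|-2k}.$$

*Step 1: one query.* Fix a query $\psi$. Let $\pi_0$ and $\pi_S$ be its means under $P_0$ and $P_S$. Let $v$ be its variance under $P_0$, and put $\delta_S=\pi_S-\pi_0$.

Let $\mathcal B$ be the collection of sets $S$ for which $\pi_0$ is not a valid answer. We claim that $\mathcal B$ contains less than a $2^k\omega$ fraction of all $k$-sets. If $v=0$, then $\mathcal B$ is empty, so assume $v>0$.

For $S\in\mathcal B$, the definition of the oracle gives
$$v\le\pi_0(1-\pi_0)\le\pi_S(1-\pi_S)+|\delta_S|<2T\delta_S^2.$$
We have $\delta_S=\mathbb E_0[(\psi-\pi_0)\,y\,z_S]$. Average $|\delta_S|$ over $\mathcal B$, apply Cauchy–Schwarz, and use $z_S\ge0$. This yields
$$\frac1{2T}<\frac1{|\mathcal B|^2}\sum_{S,S'\in\mathcal B}2^{|S\cap S'|-2k}.$$
Suppose the claim fails. Then, for each $S$, at most a $2^{-k}$ fraction of the sets $S'\in\mathcal B$ have $|S\cap S'|\ge r$. The right side is then at most $2^{-2k}(2^{r-1}+1)\le2^{r-2k}\le1/(2T)$, a contradiction.

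*Step 2: the algorithm.* The oracle answers $\pi_0$ whenever that answer is valid, and $\pi_S$ otherwise. Fix the algorithm's random bits, and let $h$ be its output when every answer is $\pi_0$. By Step 1, the actual output equals $h$ for all but a $q2^k\omega$ fraction of the sets $S$.

Distinct sets satisfy $\mathbb E(z_S-z_{S'})^2\ge2^{-k}$. By the triangle inequality, $h$ has risk below $2^{-k-2}$ for at most one set. A single set has probability at most $\omega$. The success probability is therefore at most $(q+1)2^k\omega$. ∎
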